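# A Deterministic (4/9 − ε)-Approximation with Linear Query Complexity for Non-Monotone Submodular Maximization under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm, LinMB, for maximizing a non-negative submodular function on $n$ elements subject to a matroid constraint and a knapsack constraint. For every fixed $\epsilon>0$, it has approximation ratio $4/9-\epsilon$, makes $O(n)$ value queries, and satisfies both constraints exactly. The ratio previously stated for this problem with linear query complexity is $1/6-\epsilon$. Even without the matroid, the best published linear-query ratio is $1/4-\epsilon$. LinMB replaces the expensive elements of an optimal solution by representatives, computes a fractional solution over a probability space of constant size, and rounds it deterministically. The constant in the query bound is exponential in a polynomial of $1/\epsilon$.

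## 1. Introduction

Selection problems in data summarization and revenue maximization often combine a budget with a structural restriction, such as a quota for each category. They are modelled by Submodular Maximization under Matroid and Budget constraints (SMMB): find an independent set of cost at most $B$ that maximizes a non-negative submodular function $f$. On large inputs, one would like to evaluate $f$ only a constant number of times per element.

A recent manuscript (Anonymous, Theorem 5.3) states that its deterministic algorithm ITW has approximation factor $6+\epsilon$ for SMMB with $O(n\log(1/\epsilon)/\epsilon)$ queries. Continuous methods have much better ratios, but two obstacles keep them from this setting:

(1) They handle the budget by enumerating the large elements of an optimal solution, which takes $n^{\mathrm{poly}(1/\epsilon)}$ trials.

(2) They estimate the multilinear extension by sampling, over a number of iterations that grows with $n$.

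This raises the question: **can a deterministic linear-query algorithm for SMMB approach the ratios of continuous methods?**

*Table 1. Deterministic algorithms for non-monotone objectives. Here $r$ is the matroid rank and $\epsilon$ is fixed.*

| Reference | Constraint | Ratio | Value queries |
|---|---|---|---|
| Balkanski et al. (2024) | matroid | $1/(6+4\sqrt2)$ | $O(n)$ |
| Han et al. (2020) | matroid | $1/4-\epsilon$ | $O(n\log r)$ |
| Chen et al. (2026b) | matroid | $0.401$ | polynomial |
| Liu & Zhang (2026) | knapsack | $1/4-\epsilon$ | $O(n)$ |
| Chen et al. (2026a) | knapsack | $1/e-\epsilon$ | polynomial |
| Gu et al. (2023) | both | $1/(5+2\sqrt2)-\epsilon$ | $\tilde O(n^2)$ |
| ITW, as stated | both | $1/6-\epsilon$ | $O(n)$ |
| **LinMB (this work)** | **both** | $\mathbf{4/9-\epsilon}$ | $\mathbf{O(n)}$ |

**Contributions and techniques.** Theorem 5.9 answers the question with ratio $4/9-\epsilon$ and $2^{\mathrm{poly}(1/\epsilon)}n$ value queries. To our knowledge, this ratio also exceeds the published deterministic polynomial-time ratios for either constraint alone. There are three main steps.

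- First, we remove the enumeration. We construct a constant number of sets $H$. For one of them, there is a set $Q$ of cheap elements such that $H\cup Q$ is feasible and $f(H\cup Q)+f(H)$ is almost at least the optimum.
- Second, for cheap elements we obtain almost $\frac49(f(H\cup Q)+f(H))$ fractionally. The term $f(H)$ repays the loss of the first step. The number of iterations is constant because gradient ascent acts only on a set of bounded total marginal value, while a lazy greedy handles all other elements.
- Third, we round deterministically with linearly many queries and an arbitrarily small loss, while controlling the cost.

The constant $4/9$ comes from a continuous inequality of Aggarwal & Lu (2026). Our contribution is to attain it deterministically, with linearly many queries, under both constraints. The result is theoretical. Its dependence on $\epsilon$ is much worse than that of ITW, and our bound on independence tests is quadratic in $n$.

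**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives a one-pass procedure that estimates the optimum. Section 5 develops LinMB, and Section 6 concludes.

## 2. Related Works

**Matroid and knapsack constraints together.** Feldman et al. (2023) and Gu et al. (2023) combine density thresholds with disjoint greedy solutions, as does ITW. The analysis of ITW treats unselected optimal elements as having failed a density test, which does not cover elements blocked by the matroid. We therefore use its stated guarantee only for comparison. Continuous methods handle the budget through enumeration and randomized rounding (Chekuri et al., 2010; 2014).

**Algorithms with low query complexity.** Under a cardinality constraint, Buchbinder et al. (2015) obtain $1/e-\epsilon$ with a randomized linear-query algorithm. Under a knapsack constraint, linear queries suffice for $1/4-\epsilon$, with randomization (Pham et al., 2023) or without it (Liu & Zhang, 2026). For monotone objectives over a matroid, Terao (2026) obtains $1-1/e-\epsilon$ with nearly linear queries.

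**Algorithms with polynomial query complexity.** For the continuous problem, the ratio $0.401$ of Buchbinder & Feldman (2024) was raised to $4/9$ by Aggarwal & Lu (2026) and to $2\sqrt3-3>0.464$ by Aggarwal & Du (2026). The optimal threshold is studied in arXiv:2612.50790. We do not match the ratios above $4/9$. Under a matroid constraint, ratios above $8/17$ are impossible in subexponential time (Feldman & Kuhnle, 2026). Hajiaghayi et al. (2026) obtain $4/9-\epsilon$ for a cardinality constraint in one randomized streaming pass with polynomially many queries.

**Ideas used here.**

- Section 4 combines the exchange rule of Chakrabarti & Kale (2015), the infeasible supersets of Balkanski et al. (2024), the twin sets of Han et al. (2020), and the growing density threshold of Pham et al. (2023).
- Section 5.1 builds on guessing marginal values (Badanidiyuru & Vondrák, 2014; Ene & Nguyen, 2019) and on cheap independent representatives (Doron-Arad et al., 2023).
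- Lemma 5.6 is a deterministic form of the $4/9$ inequality. It uses double greedy (Buchbinder et al., 2012) in the ordered form found in Appendix A of arXiv:2612.50790.
- The rounding combines swap rounding (Chekuri et al., 2010), shared coins and their decoupling (Buchbinder & Feldman, 2025), and a concave estimator (Harvey & Olver, 2014).
- Section 5.5 uses online gradient ascent (Zinkevich, 2003) and the disjoint-sets argument of Gupta et al. (2010).

## 3. Preliminaries

Let $f:2^E\to\mathbb R_{\ge0}$ be submodular, with $|E|=n$. We allow $f(\emptyset)>0$. Write $S+e$ and $S-e$ for insertion and deletion, and let $f(e|S)=f(S+e)-f(S)$, which is zero if $e\in S$. Put $x^+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. For weights $w$, put $w(S)=\sum_{e\in S}w(e)$. A *query* is an evaluation of $f$.

**Definition 3.1 (SMMB).** The input consists of $f$, a matroid on $E$ given by an independence oracle, costs $c(e)\ge0$, and a budget $B>0$. A set is *feasible* if it is independent and costs at most $B$. The goal is a feasible set of maximum value.

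Let $O$ be an optimal solution and $\mathsf{opt}=f(O)$. We delete all elements whose singletons are infeasible. We use four standard facts.

**(F1)** If $S_1,\dots,S_k$ are pairwise disjoint, then submodularity and non-negativity give, for every $T$,
$$\sum_i\big(f(T\cup S_i)-f(T)\big)\ge-f(T),\qquad \sum_i\big(f(T)-f(T\setminus S_i)\big)\le f(T).$$

**(F2)** Every random set $R$ satisfies $\mathbb Ef(R)\ge\int_0^1f(\{e:\Pr[e\in R]>t\})\,dt$ (Lovász, 1983).

**(F3)** If $\phi$ is a non-increasing function and $\psi$ a non-decreasing function of finitely many independent variables, then $\mathbb E[\phi\psi]\le\mathbb E\phi\,\mathbb E\psi$ (Harris, 1960).

**(F4)** For bases $F,F'$ and $e\in F\setminus F'$, there is $e'\in F'\setminus F$ such that $F-e+e'$ and $F'-e'+e$ are bases (Brualdi, 1969).

## 4. Scan, a one-pass procedure that estimates the optimum

Scan grows $\ell$ disjoint sets and keeps an independent subset $J$ of their union $A$. It also assigns a weight to every element. The threshold $\rho\ge0$ may increase during the pass.

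**Algorithm 1: Scan$(\ell,\beta,\rho)$**

Start with $A_1=\dots=A_\ell=J=\emptyset$. For each $e\in E$:

1. Choose $i$ maximizing $f(e|A_i)$ and set $w(e)=f(e|A_i)^+$. If $w(e)\le\rho c(e)$, skip $e$.
2. If $J+e$ is independent, add $e$ to $J$ and to $A_i$.
3. Otherwise, let $d\ne e$ have minimum weight on the circuit of $J+e$. If $w(e)>(1+\beta)w(d)$, replace $J$ by $J-d+e$ and add $e$ to $A_i$.

**Lemma 4.1.** *Scan makes $O(\ell n)$ queries, and the following hold at termination.*

**a)** *$f(e|S)\le w(e)$ whenever $S$ contains some $A_i$.*

**b)** *For $T\subseteq A_i$, we have $f(T)\ge f(\emptyset)+w(T)$, with equality if $T=A_i$. Also, $f(S\cup T)\ge f(S\cup A_i)-w(A_i\setminus T)$ for all $S$.*

**c)** *$w(A\setminus J)\le w(J)/\beta$.*

**d)** *$w(I)\le\rho c(I)+(1+\beta)w(J)$ for every independent $I$, where $\rho$ is the final threshold.*

*Proof.* Parts a) and b) follow from submodularity, adding elements in scan order for b). An exchange that removes $d$ raises $w(J)$ by more than $\beta w(d)$, which gives c).

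For d), fix $t\ge0$ and let $J^t=\{d\in J:w(d)>t\}$. The span of $J^t$ never shrinks, because a removed element is lightest on its circuit. Suppose that $e$ is not skipped in step 1 and that $w(e)>(1+\beta)t$. Then either $e$ enters $J^t$, or the rest of its circuit lies in $J^t$. Hence the final $J^t$ spans $e$, and $I$ contains at most $|J^t|$ such elements. Integrating over $t$ bounds the weight of the unskipped part of $I$ by $(1+\beta)w(J)$. The skipped part weighs at most $\rho c(I)$. □

**Theorem 4.2.** *A number $M$ with $\mathsf{opt}\le M\le450\,\mathsf{opt}$ can be computed with $O(n)$ queries.*

*Proof.* Run Scan with $\ell=2$, $\beta=1$, and $\rho$ equal to the current value of $w(A)/B$. Put $M=2f(\emptyset)+7w(A)$. Lemma 4.1 gives $w(O)\le3w(A)$, so
$$\mathsf{opt}\le f(O\cup A_1)+f(O\cup A_2)\le f(A_1)+f(A_2)+2w(O)\le M.$$

Let $A'$ be the shortest suffix of $A$, in scan order, of cost at least $3B$. If there is none, let $A'=A$. Then $c(A')\le4B$, and step 1 gives $w(A')\ge3w(A\setminus A')$. Together with Lemma 4.1c), this yields $w(J\cap A')\ge w(A)/4$.

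Next-fit packing splits $J\cap A'$ into at most eight feasible sets. Intersecting them with $A_1$ and $A_2$ gives at most sixteen feasible sets, each of weight at most $\mathsf{opt}$ by Lemma 4.1b). Thus $w(A)\le64\,\mathsf{opt}$ and $M\le450\,\mathsf{opt}$. □

## 5. Improving the ratio to 4/9: algorithm LinMB

If $M=0$, we return $\emptyset$. Otherwise we divide $f$ by $M$, so that $1/450\le\mathsf{opt}\le1$. The parameters are
$$\eta=\frac1{\lceil20000/\epsilon\rceil},\quad m=\eta^{-4},\quad K=\frac2{\eta^2},\quad W=\frac{9K}{\eta^2},\quad \lambda=\frac W\eta,\quad \nu=\frac{3\lambda K}\eta,\quad L=\frac{\lambda W}\eta .$$
Apart from $\eta$, they are integers bounded by a polynomial in $1/\epsilon$.

### 5.1. Replacing the expensive elements

We define the *children* of a feasible set $H$ as follows. For each $v\in\{0,1/m,\dots,1\}$, construct disjoint lists $P_1,\dots,P_m$ from $\{e\notin H:f(e|H)\ge v\}$. To construct $P_i$, examine the candidates outside $P_1,\dots,P_{i-1}$ by non-decreasing cost. Append $e$ if $|P_i|<m$ and $(H\cup P_i)+e$ is independent. The children are the feasible sets $H+h$ with $h$ in some list.

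Let $\mathcal H$ consist of the sets reached from $\emptyset$ in at most $\eta^{-3}$ such steps. A set has at most $(m+1)m^2$ children, and finding them takes $O(n)$ queries. In particular, $|\mathcal H|\le2^{\mathrm{poly}(1/\epsilon)}$.

**Lemma 5.1.** *Let $H,Q$ be disjoint, let $H\cup Q$ be feasible, and let $o\in Q$. There are disjoint sets $H',Q'$ such that $H'$ is $H$ or a child of $H$, $Q'\subseteq Q-o$, the set $H'\cup Q'$ is independent, $c(H'\cup Q')\le c(H\cup Q)$, and*
$$f(H'\cup Q')+f(H')\ge f(H\cup Q)+f(H)-3/m.$$

*Proof.* Put $a=f(o|H)\le1$ and $T=(H\cup Q)-o$. Then $f(T)\ge f(H\cup Q)-a$. If $a\le0$, take $H'=H$ and $Q'=Q-o$.

Otherwise, consider the lists for $v=\lfloor ma\rfloor/m$. The element $o$ is a candidate, and every listed $h$ has $f(h|H)\ge a-1/m$. If some listed $h$ belongs to $Q$, take $H'=H+h$ and $Q'=Q\setminus\{o,h\}$. The new union is $H\cup Q$ or $T$, and the inequality follows.

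Now suppose that no listed element belongs to $Q$. We claim that for each $i$ there are $h_i\in P_i$ and $D_i\subseteq Q-o$ such that
$$c(h_i)\le c(o),\qquad (T\setminus D_i)+h_i\text{ is independent},\qquad f(T\setminus D_i)\ge f(T)-1/m.$$
Let $P$ be the part of $P_i$ chosen before $o$ was examined. Its elements cost at most $c(o)$.

**Case 1.** Some element of $P$ is not spanned by $T$. Take it as $h_i$, with $D_i=\emptyset$.

**Case 2.** $T$ spans $P$. Then $H\cup P$ does not span $o$, so $o$ was refused because $|P|=m$. Let $D$ consist of the elements of $Q-o$ on the circuits of the sets $T+h$, for $h\in P$. Since $H\cup D$ spans the independent set $H\cup P$, we have $|D|\ge m$. By (F1), some $d\in D$ has $f(T)-f(T-d)\le1/m$. Take $D_i=\{d\}$ and an element $h_i\in P$ whose circuit contains $d$.

This proves the claim. The $h_i$ are distinct, so (F1) gives an $i$ with $f(h_i|H\cup Q)\ge-1/m$. Take $H'=H+h_i$ and $Q'=(Q-o)\setminus D_i$. By submodularity, $f(H'\cup Q')\ge f(H\cup Q)-a-2/m$. Adding $f(H')\ge f(H)+a-1/m$ finishes the proof. □

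**Lemma 5.2.** *There are $H\in\mathcal H$ and $Q\subseteq E\setminus H$ such that $H\cup Q$ is feasible, $c(e)\le\eta^2(B-c(H))$ for all $e\in Q$, and*
$$f(H\cup Q)+f(H)\ge\mathsf{opt}+f(\emptyset)-4\eta.$$

*Proof.* If $|O|\le\eta^{-3}$, start from $(H,Q)=(\emptyset,O)$ and apply Lemma 5.1 until $Q$ is empty. The total loss is at most $3\eta$.

Otherwise, sort $O$ by non-increasing cost and split its first $\eta^{-3}$ elements into $1/\eta$ consecutive blocks of size $\eta^{-2}$. By (F1), some block $D$ has $f(O\setminus D)\ge\mathsf{opt}-\eta$. Start from $(\emptyset,O\setminus D)$ and apply Lemma 5.1 to elements of $Q$ that precede $D$, until none remains. This takes at most $\eta^{-3}$ steps and loses at most $3\eta$. The cost of $H\cup Q$ never increases. Hence $B-c(H)\ge c(D)\ge\eta^{-2}c(e)$ for every remaining $e\in Q$. □

The *light instance* of $H$ has objective $f_H(S)=f(H\cup S)$ and the matroid contracted by $H$. It retains the non-loop elements of cost at most $\eta^2(B-c(H))$. We divide their costs by $B-c(H)$ and set the budget to $1$. If $B=c(H)$, all retained costs are zero and we leave them so.

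In a light instance, every cost is at most $\eta^2$. Every feasible $S$ gives a feasible set $H\cup S$ of the original instance, so $f_H(S)\le1$.

### 5.2. Bounding the marginal gains

A *weighted instance* has a non-negative submodular objective $g$ on a ground set $N$, a matroid, costs at most $\eta^2$, budget $1$, and weights $w(e)>0$. We require that $g\le3$ on feasible sets and that
$$g(e|S)\le w(e)\ \text{ for all }e,S,\qquad w(I)\le K(1+c(I))\ \text{ for all independent }I.\tag{1}$$
Its penalized objective is $\hat g(S)=g(S)-2(c(S)-1)^+$.

Run Scan on a light instance with $\ell=\beta=\rho=1/\eta$. Put $J_i=J\cap A_i$ and $\delta_i=w(A_i\setminus J)$. *Instance $i$* has objective $g_i(S)=f_H(S\cup A_i)$ and the matroid further contracted by $J_i$. It retains the non-loop elements outside $A_i$ that have positive weight.

**Lemma 5.3.** *Each instance $i$ is a weighted instance, with $c(J_i)\le\eta$ and $g_i(\emptyset)\ge f_H(\emptyset)$. For every feasible set $Q$ of the light instance, some instance $i$ has a feasible set $Q_i$ with*
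$$g_i(Q_i)-3\delta_i\ge f_H(Q)-5\eta.$$

*Proof.* Every feasible $T\subseteq J_i$ satisfies $c(T)/\eta\le w(T)\le f_H(T)\le1$. If $c(J_i)>1$, a subset of cost in $(1/2,1]$ would contradict this. So $J_i$ is feasible, $c(J_i)\le\eta$, and $w(J_i)\le1$.

It follows that $w(J)\le1/\eta$ and, by Lemma 4.1c), that $\sum_i\delta_i\le1$. Parts a) and d) of that lemma give (1). Part b) gives $g_i(\emptyset)\ge f_H(\emptyset)$, and $g_i(S)\le f_H(S)+w(A_i)\le3$ for feasible $S$.

Order $Q$ arbitrarily. Let $u(e)$ be the positive part of the $f_H$-marginal of $e$ on its predecessors. The elements with $u(e)>0$ form a feasible set of value at least $u(Q)$, so $u(Q)\le1$.

Extend $J_i$ greedily by elements of $Q$ in non-increasing order of $u$, and let $Q_i$ be the set added. For $t\ge0$, put $Q^t=\{e\in Q:u(e)>t\}$. By submodularity of the rank function $\mathrm{rk}$ of the light instance,
$$\sum_i|Q^t\setminus Q_i|=\sum_i\big(|J_i|-\mathrm{rk}(Q^t\cup J_i)+\mathrm{rk}(Q^t)\big)\le|J|-\mathrm{rk}(Q^t\cup J)+\mathrm{rk}(Q^t)\le|Q^t|.$$
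Integration gives $\sum_iu(Q\setminus Q_i)\le1$. Adding the omitted elements in the original order shows that
$$f_H(Q_i\cup A_i)\ge f_H(Q\cup A_i)-u(Q\setminus Q_i).$$
By (F1), the average of $f_H(Q\cup A_i)$ over $i$ is at least $f_H(Q)-\eta$. So the average of $f_H(Q_i\cup A_i)-3\delta_i$ is at least $f_H(Q)-5\eta$. Finally, delete from $Q_i$ the elements of $A_i$ and those of weight zero. This does not lower $f_H(Q_i\cup A_i)$. □

**Lemma 5.4.** *Given an independent set $S$ of instance $i$, one can find with $O(n)$ queries a feasible set $S'$ of the light instance with $f_H(S')\ge\hat g_i(S)-\delta_i-3\eta$.*

*Proof.* The set $T=S\cup J_i$ is independent, and $f_H(T)\ge g_i(S)-\delta_i$ by Lemma 4.1b). If $c(T)\le1$, return $T$.

Otherwise, order $T$ and let $p(e)$ be the marginal of $e$ on its predecessors. Sort the elements with $p(e)>0$ by non-increasing $p(e)/c(e)$, with zero costs first. Let $S'$ be the longest prefix of cost at most $1$. Either $S'$ contains all these elements or $c(S')\ge1-\eta^2$. In both cases,
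$$f_H(S')\ge f_H(\emptyset)+p(S')\ge\frac{1-\eta^2}{c(T)}f_H(T).$$
Since $f_H(S')\le1$, we get $f_H(T)-f_H(S')\le2(c(T)-1+\eta^2)$. Now use $c(T)\le c(S)+\eta$. □

### 5.3. Constructing a fractional solution

Fix a weighted instance. We use the following notation.

- $\Omega=[L]^{L^6}$ carries the uniform distribution, with expectation $\mathbb E$. For $t\in[L^6]$ and $x\in\{0,1/L,\dots,1\}$, the event $C(t,x)=\{\omega:\omega_t\le Lx\}$ has probability $x$.
- A point $\omega$ is *balanced* if, for each such $x$, the fraction of indices $t$ with $\omega\in C(t,x)$ is within $L^{-2}$ of $x$. By Chebyshev's inequality and a union bound, unbalanced points have probability at most $L\cdot L^4/(4L^6)\le\eta$. We write $\mathbb E_0$ for the average over balanced points.
- A *table* is a map $X:\Omega\to2^N$, stored explicitly. It is *decreasing* if raising coordinates of $\omega$ can only remove elements. Computing $\mathbb Eg(X)$ or $\mathbb E_0g(X)$ exactly takes at most $|\Omega|$ queries, a number independent of $n$.
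- $U\subseteq N$ is a set with $w(U)\le W$. We put $\langle x,x'\rangle=\sum_{e\in U}w(e)x_ex'_e$ and $\|x\|^2=\langle x,x\rangle$. The ordinary products $c\cdot x$ and $w\cdot x$ are sums over all of $N$.

The procedure Grow builds independent sets $I_1,\dots,I_L$ and their average $\theta$. On $U$, it steers $\theta$ towards a target $y\in[0,1]^U$. Outside $U$, it builds a table $R$ greedily. Write $G(e)=\mathbb E_0g(e|R)$ for the current $R$.

**Algorithm 2: Grow$(U,y)$**

Start with $\theta=0$, $R\equiv\emptyset$, and keys $k(e)=w(e)$ for $e\notin U$. For $j=1,\dots,L$, set $I_j=\emptyset$, fix $p^j_e=(j-1)y_e/L-\theta_e$ for $e\in U$, and repeat:

1. Set the price $\mu=\nu\,(c\cdot\theta-(j-1)/L)^+$. The score of $e$ is $\lambda w(e)p^j_e-\mu c(e)$ if $e\in U$, and $k(e)-\mu c(e)$ otherwise.
2. Among the elements $e\notin I_j$ with $I_j+e$ independent, choose one of largest score. If none has positive score, end iteration $j$.
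3. If $e\notin U$ and $G(e)^+<k(e)-w(e)/L$, set $k(e)=G(e)^+$ and return to step 1.
4. Add $e$ to $I_j$ and raise $\theta_e$ by $1/L$. If $e\notin U$, also add $e$ to $R(\omega)$ for all $\omega$ in one event. Choose it among the empty event and the events $C(t,1/L)$ so as to maximize $\mathbb E_0g(R)$.

Return $I_1,\dots,I_L$, $\theta$, $R$, and $\bar p=\frac1L\sum_jp^j$.

**Lemma 5.5.** *Grow makes $O(L|\Omega|n)$ queries and ensures $c\cdot\theta\le1+2\eta$ and $w\cdot\theta\le3K$. For every feasible $Q$, with indicator vector $q$,*
$$\mathbb E_0\big[g(R\cup(Q\cap U))+g(R)\big]\ge\mathbb E_0g(R\cup Q)+g(\emptyset)+\lambda\langle\bar p,q-y\rangle+\frac\lambda2\|y-\theta\|^2-3\eta.$$

*Proof.* Each key is lowered at most $L$ times, and each element is added at most $L$ times. Each such operation needs only the values $g(R(\omega))$ and $g(R(\omega)+e)$. This gives the query bound.

**Cost.** Since $|p^j_e|\le1$ and $k(e)\le w(e)$, an added element satisfies $\mu c(e)<\lambda w(e)$. In one iteration, the elements added while $\mu\ge3\lambda K$ cost at most $1$ in total. Otherwise, some of them would form an independent set of cost in $(1,2]$ and weight above $3K$, contradicting (1).

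While $\mu<3\lambda K$, we have $c\cdot\theta<(j-1)/L+\eta$. By induction, $c\cdot\theta\le(j+1)/L+\eta$ after iteration $j$. So finally $c\cdot\theta\le1+2\eta\le2$, and (1) gives $w\cdot\theta\le3K$.

**Gains.** The value $G(e)$ never increases. When another element is inserted, this follows from submodularity. When $e$ itself is inserted, $G(e)$ falls by the gain in $\mathbb E_0g(R)$, which is non-negative. Thus $G(e)\le k(e)$ at all times.

Suppose that $e\notin U$ is added. If $G(e)\ge0$, then $\mathbb E_0|g(e|R)|\le2w(e)$ by (1). By balance, the gain averaged over the events $C(t,1/L)$ is then at least $G(e)/L-2w(e)/L^2$. If $G(e)<0$, the empty event gains $G(e)^+/L=0$. By step 3, the gain is therefore at least $k(e)/L-3w(e)/L^2$ in both cases. Since $9K/L\le\eta$,
$$\frac1L\sum_j\sum_{e\in I_j\setminus U}k(e)\le\mathbb E_0g(R)-g(\emptyset)+\eta,\tag{2}$$
where each key is taken at the time of addition.

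**Prices.** Let $\mu_j$ be the price at the end of iteration $j$. Follow the potential $\Psi=\frac\nu2(s^+)^2$, where $s=c\cdot\theta-(j-1)/L$. Adding $e$ raises $\Psi$ by at most $\mu c(e)/L+\nu c(e)^2/(2L^2)$. Advancing $j$ lowers it by at least $\mu_j/L-\nu/(2L^2)$. The potential starts at zero and is non-negative. The second-order terms total at most $3\nu/(2L)\le\eta$. Hence
$$\frac1L\sum_j\mu_j\le\frac1L\sum_j\sum_{e\in I_j}\mu c(e)+\eta,\tag{3}$$
where each price on the right is taken at the time of addition.

**Target.** On $U$ we have $p^{j+1}=p^j+(y-\mathbf 1_{I_j})/L$, with $p^1=0$ and $p^{L+1}=y-\theta$. Expanding the squared norms and summing gives
$$\frac\lambda L\sum_j\langle p^j,\mathbf 1_{I_j}-y\rangle\le-\frac\lambda2\|y-\theta\|^2+\frac{\lambda W}{2L}.\tag{4}$$

**Comparison with $Q$.** Scores never increase within an iteration. Let $s_1\ge s_2\ge\cdots$ be the positive scores of elements of $Q$ at the end of iteration $j$. Whenever $|I_j|=h-1$, one of the first $h$ of these elements can be added, by matroid augmentation. So an $h$-th addition occurs, with score at least $s_h$. Using $c(Q)\le1$ and the final values of $G$, we obtain
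$$\sum_{e\in I_j\setminus U}k(e)+\lambda\langle p^j,\mathbf 1_{I_j}\rangle-\sum_{e\in I_j}\mu c(e)\ge\sum_{e\in Q\setminus U}G(e)+\lambda\langle p^j,q\rangle-\mu_j.$$
Average over $j$ and apply (2)–(4), with $\lambda W/L=\eta$:
$$\mathbb E_0g(R)\ge g(\emptyset)+\sum_{e\in Q\setminus U}G(e)+\lambda\langle\bar p,q-y\rangle+\frac\lambda2\|y-\theta\|^2-3\eta.$$
Submodularity gives $\sum_{e\in Q\setminus U}G(e)\ge\mathbb E_0[g(R\cup Q)-g(R\cup(Q\cap U))]$, which completes the proof. □

The next procedure decides the elements of $U$. It also returns a vector $v$ that is used to update $y$. Let $\kappa(x)=x(1-x)$ for $x\le1/2$, and $\kappa(x)=1/4$ otherwise. On $[0,1]$, this function is non-decreasing and satisfies $\max\{x/4,\,x(1-x)\}\le\kappa(x)\le x$.

**Algorithm 3: Sweep$(U,\theta,R)$**

Start with the tables $X=R$ and $Y=R\cup U$. For each $e\in U$, in non-decreasing order of $\theta_e$:

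1. Put $x=\theta_e$, $\kappa=\kappa(x)$, $a=g(e|X)$, $b=-g(e|Y-e)$, $\bar a=\mathbb E_0a$ and $\bar b=\mathbb E_0b$. For an indicator function $\xi$ on $\Omega$, define
$$\Delta_0=\mathbb E_0[\xi a+\kappa(1-\xi)b-\xi b],\qquad\Delta_1=\mathbb E_0[\xi a+\kappa(1-\xi)b-(1-\xi)a].$$
2. If $x\bar a\le\kappa\bar b$, take $\xi\equiv0$ and $v_e=\bar a^+/w(e)$.
3. Otherwise, let $\xi$ be the indicator of the event $C(t,x)$ that maximizes $D=(1-x)\Delta_0+x\Delta_1$, and take $v_e=(\Delta_0-\Delta_1)/w(e)$.
4. Add $e$ to $X$ where $\xi=1$. Delete it from $Y$ where $\xi=0$.

Return $X$ and $v$.

**Lemma 5.6.** *Sweep makes $O(|\Omega|n)$ queries. The table $X$ is decreasing, $\Pr[e\in X]\le\theta_e$ for all $e\in N$, and $|v_e|\le8$ for all $e\in U$. For every $Q\subseteq N$, with indicator vector $q$,*
$$\frac94\mathbb E_0g(X)\ge\mathbb E_0\big[g(R\cup(Q\cap U))+g(R)\big]+\langle v,\theta-q\rangle-\eta.$$

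*Proof.* The query bound is immediate. Each element $e$ belongs to $X$ on a union of events $C(t,\cdot)$ whose probabilities sum to at most $\theta_e$. This proves the two claims about $X$.

Fix $e\in U$ and put $V=w(e)v_e$. Since $X\subseteq Y-e$, we have $a+b\ge0$ pointwise. Also $a\le w(e)$ and $b\ge-w(e)$. We show that $|V|\le8w(e)$ and
$$\Delta_z\ge V(x-z)-10w(e)/L^2\qquad\text{for }z\in\{0,1\}.\tag{5}$$

**Case 1:** $x\bar a\le\kappa\bar b$. Here $0\le V\le w(e)$ and $\Delta_z=\kappa\bar b-z\bar a$. If $\bar a\ge0$, then $\Delta_z\ge(x-z)\bar a=V(x-z)$. If $\bar a<0$, then $\bar b>0$, so $\Delta_z\ge0$ while $V=0$.

**Case 2:** $x\bar a>\kappa\bar b$. Since $\bar a+\bar b\ge0$, this forces $x>0$ and $\bar a>0$, and then $\bar b<4\bar a\le4w(e)$. Hence $\mathbb E_0|a|\le2w(e)$ and $\mathbb E_0|b|\le6w(e)$. As $V=\mathbb E_0[(1-\xi)a-\xi b]$, we get $|V|\le8w(e)$. Moreover,
$$D=\kappa\bar b-x\bar a+\mathbb E_0\big[\xi\big((1+x)a-(1-x+\kappa)b\big)\big].$$
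By balance, the average of $D$ over $t$ is within $10w(e)/L^2$ of
$$x^2\bar a-(1-x)(x-\kappa)\bar b.$$
This expression is non-negative if $\bar b\le0$. If $\bar b>0$, it exceeds $(\kappa-x(1-x))\bar b\ge0$. Thus the chosen event has $D\ge-10w(e)/L^2$. The identity $\Delta_z=D+V(x-z)$ gives (5).

Now let $Z$ be the union of $X$ and the unprocessed elements of $Q\cap U$, so that $X\subseteq Z\subseteq Y$. Consider the potential $\mathbb E_0[g(Z)+g(X)+\kappa g(Y)]$, starting with $\kappa=0$. Raising $\kappa$ between steps does not lower it, because $g\ge0$.

Processing $e$ changes $g(X)+\kappa g(Y)$ by $\xi a+\kappa(1-\xi)b$. By submodularity, it changes $g(Z)$ by at least $-\xi b$ if $e\notin Q$, and by at least $-(1-\xi)a$ if $e\in Q$. So the potential changes by at least $\Delta_{q_e}$.

At the end, $X=Y=Z$ and $\kappa\le1/4$. Summing (5) over $U$ and using $10W/L^2\le\eta$ proves the lemma. □

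### 5.4. Rounding

**Lemma 5.7.** *From the outputs of Grow and Sweep, one can compute deterministically, with $O(L|\Omega|n)$ queries, an independent set $S$ with $\hat g(S)\ge(1-\eta)\mathbb Eg(X)-8\eta$.*

*Proof.* **Bounding negative marginals.** Let $P=\bigcup_jI_j$. Then $w(P)\le3KL$, so $g\le4KL$ on subsets of $P$. Start with $1/\eta$ empty sets $D_i$. For each $e\in P$, compute
$$u(e)=\max_i\big(g((P\setminus D_i)-e)-g(P\setminus D_i)\big)^+.$$
If $u(e)>0$, add $e$ to a set $D_i$ that attains the maximum. Telescoping for each $i$ gives $u(P)\le4KL/\eta$.

By (F1), some $i$ satisfies $\mathbb Eg(X\setminus D_i)\ge(1-\eta)\mathbb Eg(X)$. Delete this $D_i$ from $P$, from $X$, and from every $I_j$. On subsets of the remaining $P$, submodularity bounds every marginal of $e$ in absolute value by $h(e)=w(e)+u(e)$. We have $h(P)\le8KL/\eta$.

**The procedure.** Add $r'=\max_j|I_j|$ free dummy elements, which have zero cost, have $h=0$, and do not affect $g$. Truncate the matroid to rank $r'$ and pad each $I_j$ to a base with dummies. Let $x$ be the average of these bases, and let $c_0\le1+2\eta$ be the initial value of $c\cdot x$. Define
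$$\pi(x)=\frac1\eta\Big((c\cdot x-c_0)^2+\sum_ec(e)^2x_e(1-x_e)\Big),\qquad\Phi=\mathbb Eg(X)-\pi(x).$$
Initially $\pi(x)\le2\eta$. The function $\pi$ is concave in each direction $\mathbf 1_e-\mathbf 1_{e'}$, where its second derivative is $-4c(e)c(e')/\eta$.

Start with $F=I_1$. For $j=1,\dots,L-1$, merge $F$, which has weight $j/L$ in $x$, with $I_{j+1}$, which has weight $1/L$. While they differ, take $e\in F\setminus I_{j+1}$ and its partner $e'$ from (F4). There are two moves:

- Replace $e'$ by $e$ in $I_{j+1}$. This adds $(\mathbf 1_e-\mathbf 1_{e'})/L$ to $x$.
- Replace $e$ by $e'$ in $F$. This subtracts $j(\mathbf 1_e-\mathbf 1_{e'})/L$ from $x$.

After the move, reassign the event on which $e$ belongs to $X$, either to the empty event or to some $C(t,x_e)$. Do the same for $e'$. Choose the move and the two events that maximize $\Phi$.

One step needs $4|\Omega|$ queries, and there are at most $Ln$ steps. Throughout, $X$ is decreasing and $\Pr[e\in X]\le x_e$.

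**The loss in one step.** We show that $\Phi$ falls by at most $(h(e)+h(e'))/L^3$, by reaching an available choice in four stages.

1. Replace the event of $e$ by a new independent coin of the same probability. The indicator of $e\in X$ is non-increasing in $\omega$, while $g(e|X-e)$ is non-decreasing. By (F3), $\mathbb Eg(X)$ does not fall. Do the same for $e'$, conditioning on the first coin.
2. Write the two probabilities as $sx_e$ and $s'x_{e'}$, and keep $s,s'\in[0,1]$ fixed. The value $\mathbb Eg(X)$ is affine in each probability, with a non-positive mixed coefficient. Thus $\Phi$ is convex in the direction $\mathbf 1_e-\mathbf 1_{e'}$, and one of the two moves does not lower it.
3. Change the probability of $e$ to the better of $0$ and $x_e$, and then do the same for $e'$. By affineness, $\Phi$ does not fall.
4. If the probability of $e$ is positive, replace its coin by an event $C(t,x_e)$. The change in $\Phi$ is the covariance of this event's indicator with $g(e|X-e)$. The $L^6$ centered indicators are orthogonal and have norm at most $1$. By Bessel's inequality, the squared covariances sum to at most $h(e)^2$. So some $t$ loses at most $h(e)/L^3$. Do the same for $e'$.

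An element takes part in at most one step of each merge. The total loss is therefore at most $h(P)/L^2\le8K/(\eta L)\le\eta$.

**The output.** At the end, $x=\mathbf 1_F$ and $X(\omega)\subseteq F$ for all $\omega$. Let $S$ be the most valuable set $X(\omega)$, without dummies. It is independent, and $g(S)\ge\mathbb Eg(X)$ for the final table. Also,
$$2(c(S)-1)^+\le2|c(F)-c_0|+4\eta\le\pi(\mathbf 1_F)+5\eta.$$
Hence $\hat g(S)$ is at least the final $\Phi$ minus $5\eta$. The initial penalty and the steps lose at most $3\eta$ more. □

### 5.5. The complete algorithm

It remains to find suitable $y$ and $U$. We choose $y$ by gradient ascent and enlarge $U$ recursively.

**Algorithm 4: Search$(U,d)$**

Start with $y=0$. Repeat $4L^2$ times:

1. Run Grow$(U,y)$ and Sweep$(U,\theta,R)$. Round the result by Lemma 5.7 and record the set obtained.
2. Replace $y$ by $y+(v-\lambda\bar p)/(4\lambda L)$, with each coordinate clipped to $[0,1]$.
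3. If $d<3/\eta$, call Search$(U\cup\{e:\theta_e>\eta\},d+1)$.

The first call is Search$(\emptyset,1)$. By Lemma 5.5, each level adds weight at most $3K/\eta$ to $U$. So $w(U)\le W$ holds in every call.

**Lemma 5.8.** *For every feasible set $Q$ of a weighted instance, Search$(\emptyset,1)$ records an independent set $S$ with*
$$\hat g(S)\ge\tfrac49\big(g(Q)+g(\emptyset)\big)-34\eta.$$

*Proof.* Consider any call, and let $q$ be the indicator vector of $Q$. In each repetition, put $z=v-\lambda\bar p$. We have
$$\langle v,\theta-y\rangle+\frac\lambda2\|y-\theta\|^2\ge-\frac{\|v\|^2}{2\lambda}\ge-32\eta.$$
Together with Lemmas 5.5 and 5.6, this gives
$$\frac94\mathbb E_0g(X)\ge\mathbb E_0g(R\cup Q)+g(\emptyset)-\langle z,q-y\rangle-36\eta.\tag{6}$$

Each coordinate of $z$ has absolute value at most $8+\lambda\le2\lambda$. Clipping does not increase the distance to $q$, so the next target $y'$ satisfies
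$$\|y'-q\|^2\le\|y-q\|^2-\frac{\langle z,q-y\rangle}{2\lambda L}+\frac W{4L^2}.$$
Initially $\|y-q\|^2\le W$. Summing over the $4L^2$ repetitions shows that one of them has $\langle z,q-y\rangle\le\lambda W/L=\eta$. Fix such a repetition, and put $U^+=\{e\notin U:\theta_e>\eta\}$.

**Case 1.** Every $T\subseteq U^+$ has $g(Q\cup T)\ge g(Q)-\eta$. Conditional on balance, an element outside $U^+$ belongs to $R$ with probability at most $\eta/(1-\eta)\le2\eta$. Apply (F2) to $g(\,\cdot\cup Q)$ and use $g(Q)\le3$:
$$\mathbb E_0g(R\cup Q)\ge(1-2\eta)(g(Q)-\eta)\ge g(Q)-7\eta.$$
Put $\tau=\frac49(g(Q)+g(\emptyset))\le3$. By (6), $\mathbb E_0g(X)\ge\tau-20\eta$. Since $g\ge0$, we have $\mathbb Eg(X)\ge(1-\eta)\mathbb E_0g(X)$. Lemma 5.7 now gives
$$\hat g(S)\ge(1-\eta)^2(\tau-20\eta)-8\eta\ge\tau-34\eta.$$

**Case 2.** Some $T\subseteq U^+$ has $g(Q\cup T)<g(Q)-\eta$. If $d<3/\eta$, repeat the argument in the recursive call made by this repetition. That call's set $U$ contains $T$.

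If Case 2 occurred at all $3/\eta$ levels, we would obtain pairwise disjoint sets $T$ with $\sum_T(g(Q\cup T)-g(Q))<-3\le-g(Q)$. This contradicts (F1), so Case 1 occurs at some level. □

**Algorithm 5: LinMB**

1. Compute $M$ by Theorem 4.2 and rescale $f$. Construct $\mathcal H$.
2. For each $H\in\mathcal H$, construct the $1/\eta$ weighted instances of Section 5.2, and run Search$(\emptyset,1)$ on each.
3. Convert every recorded set $S$ into a set $S'$ by Lemma 5.4.
4. Return the most valuable set $S^*$ of the form $H\cup S'$.

**Theorem 5.9.** *For every $\epsilon\in(0,1)$, LinMB is a deterministic algorithm that returns a feasible set $S^*$ with*
$$f(S^*)\ge\Big(\frac49-\epsilon\Big)\mathsf{opt}+\frac49f(\emptyset).$$
*It makes $2^{\mathrm{poly}(1/\epsilon)}n$ value queries and $2^{\mathrm{poly}(1/\epsilon)}n^2$ independence tests, and it runs in polynomial time for fixed $\epsilon$.*

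*Proof.* **Complexity.** The quantities $|\mathcal H|$ and $|\Omega|$ are at most $2^{\mathrm{poly}(1/\epsilon)}$. So is the number of calls to Search for each weighted instance, which is at most $(4L^2)^{3/\eta}$. Each repetition makes $O(L|\Omega|n)$ queries by Lemmas 5.4–5.7, and the preprocessing makes $O(n/\eta)$ queries for each $H$. This proves the query bound.

In total there are $2^{\mathrm{poly}(1/\epsilon)}n$ scan, selection and exchange steps. Each needs $O(n)$ independence tests and, for fixed $\epsilon$, polynomial time. All expectations are exact finite sums, so no randomness is used.

**Approximation.** Every set $H\cup S'$ is feasible. Take $H$ and $Q$ from Lemma 5.2, so that $Q$ is feasible in the light instance of $H$. Then take $i$ and $Q_i$ from Lemma 5.3. Lemmas 5.8 and 5.4 give
$$\begin{aligned}
f(S^*)&\ge\tfrac49\big(g_i(Q_i)+g_i(\emptyset)\big)-\delta_i-37\eta\\
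&\ge\tfrac49\big(f(H\cup Q)+f(H)-5\eta\big)-37\eta\\
&\ge\tfrac49\big(\mathsf{opt}+f(\emptyset)\big)-41\eta.
\end{aligned}$$
Since $\mathsf{opt}\ge1/450$ and $\eta\le\epsilon/20000$, we have $41\eta\le\epsilon\,\mathsf{opt}$. □

## 6. Conclusions

A linear number of value queries suffices for a deterministic $(4/9-\epsilon)$-approximation under a matroid and a knapsack constraint together. Two questions remain. The first is whether the dependence on $1/\epsilon$ can be made polynomial and the number of independence tests linear. The second is whether the larger continuous ratios can be reached with linearly many queries. Our treatment of expensive elements needs the coefficient of $g(\emptyset)$ in Lemma 5.8 to be at least that of $g(Q)$, so those ratios do not transfer directly.

## References

Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

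Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript.

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

Balkanski, E., DiSilvio, S., Kuhnle, A., and Peng, C. Submodular maximization in exactly $n$ queries. Preprint, 2024.

Brualdi, R. A. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.

Buchbinder, N. and Feldman, M. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. *STOC*, 2025.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *FOCS*, 2012.

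Buchbinder, N., Feldman, M., and Schwartz, R. Comparing apples and oranges: Query tradeoff in submodular maximization. *SODA*, 2015.

Chakrabarti, A. and Kale, S. Submodular maximization meets streaming: Matchings, matroids, and more. *Math. Program.*, 2015.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996, 2026a.

Chen, S., Lin, K., Sun, X., and Zhang, J. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026b.

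Doron-Arad, I., Kulik, A., and Shachnai, H. An EPTAS for budgeted matroid independent set. *SOSA*, 2023.

Ene, A. and Nguyen, H. L. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. *ICALP*, 2019.

Feldman, M., Harshaw, C., and Karbasi, A. How do you want your greedy: Simultaneous or repeated? *JMLR*, 2023.

Feldman, M. and Kuhnle, A. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

Gu, Y.-R., Bian, C., and Qian, C. Submodular maximization under the intersection of matroid and knapsack constraints. arXiv:2307.09487, 2023.

Gupta, A., Roth, A., Schoenebeck, G., and Talwar, K. Constrained non-monotone submodular maximization: Offline and secretary algorithms. *WINE*, 2010.

Hajiaghayi, M., Mittal, D., and Monemizadeh, M. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

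Han, K., Cao, Z., Cui, S., and Wu, B. Deterministic approximation for submodular maximization over a matroid in nearly linear time. *NeurIPS*, 2020.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

Harvey, N. and Olver, N. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.

Liu, Z. and Zhang, Z. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

Pham, C. V., Tran, T. D., Ha, D. T. K., and Thai, M. T. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. *IJCAI*, 2023.

Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

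*The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints.* arXiv:2612.50790.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
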